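# Every compact convex set in Rⁿ is a reachable set of a polyhedrally constrained double integrator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which finite-dimensional sets can be described by continuous linear programs with constant coefficients. For each $n$ we construct two rational polytopes in $\mathbf R^{3n+33}$, constraining the position and the acceleration of a double integrator. Every nonempty compact convex subset of $[-1,1]^n$, padded with zeros, is exactly the set of positions reachable at time one from some real initial state. Consequently, constant-coefficient programs with linear end conditions have the same finite-dimensional linear images as arbitrary semi-infinite linear programs on a Hilbert space: the σ-compact convex sets. We also characterize the projected reachable sets that arise from rational data. The exact representations are not strictly feasible. For $n\ge2$, bounded system size and a margin $\epsilon$ in the position constraints, our construction has the optimal worst-case approximation error, up to a power of $\log\log(1/\epsilon)$.

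## 1 Introduction

Linear control problems with constraints at every instant are a principal source of semi-infinite linear programs. Lim and Moore [7] study the general problem on a Hilbert space, and treat continuous linear programming (CLP) with twice differentiable variables as a special case. We ask how special such a case is. The general problem has arbitrary continuous functions as data, whereas a CLP with constant coefficients is given by finitely many numbers. One might therefore expect its feasible sets and value functions to have much more structure.

This expectation is justified for the separated class of CLP, which has a finite combinatorial theory; see Shindin and Weiss [14]. Beyond that class, particular irregularities are known. Optimal controls can switch infinitely often (Fuller [5], Robbins [12]), and reachable sets need not be subanalytic (Łojasiewicz and Sussmann [9]). In discrete time, convex hulls of self-affine fractals occur (Fijalkow et al. [4]). The corresponding question in finite dimensions has received much attention. Linear programs describe only polyhedra, although they approximate the disc very efficiently (Ben-Tal and Nemirovski [2]). Semidefinite programs fail to describe some convex semialgebraic sets (Scheiderer [13]). We know of no earlier characterization for CLP.

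We give one, using the double integrator from the example in [7] with an added polyhedral constraint on the acceleration. One fixed system produces every nonempty compact convex subset of $[-1,1]^n$ as its real initial state varies (Theorem 4.1). After homogenization, such systems reproduce every finite-dimensional image of every semi-infinite linear program (Theorem 4.2). With rational data, the projected reachable sets are exactly the compact sets defined by a recursively enumerable family of rational linear inequalities (Theorem 4.3). If the position constraints must admit a margin $\epsilon$ and $n\ge2$, the best worst-case error for systems of bounded size has order $(\log(1/\epsilon))^{-2/(n-1)}$, up to a power of $\log\log(1/\epsilon)$ (Theorems 4.1 and 4.4). We make no claim about infinite-dimensional images.

Several ingredients are borrowed. Siegelmann and Sontag [15] store an infinite word in a real number, and Asarin and Maler [1] execute infinitely many steps in finite time. Monniaux [11] uses a parabola to protect a computation from convex combinations. We also use a uniqueness argument from the Markov moment problem [6], and Dudley's approximation and packing arguments [3]. The simulations in [1, 15] use nonlinear dynamics, and Löfberg's work on predictive control [8] uses the nonlinearity of an optimal feedback. Here every step is forced by constant linear inequalities.

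## 2 Semi-infinite LP and the Reachable Set

Let $X$ be a closed subspace of a real Hilbert space $H$, and let $a_i:[0,1]\to H$ and $b_i:[0,1]\to\mathbf R$ be continuous. The general problem is

$$(P)\quad\begin{cases}\langle c,x\rangle\to\min\\ \langle a_i(\eta),x\rangle\le b_i(\eta),\quad i=1,\dots,m,\ \eta\in[0,1]\\ x\in X.\end{cases}$$

A *shadow* of a problem is the image of its feasible set under a bounded linear map into some $\mathbf R^n$. It records the jointly attainable values of $n$ linear quantities, one of which may be the cost.

A *system* is a pair of nonempty polytopes $\Omega=\{x:Bx\le b\}$ and $U$ in $\mathbf R^d$. For an initial state $\gamma\in\mathbf R^{2d}$, consider

$$(E)\quad\begin{cases}\langle c,x(1)\rangle\to\min\\ x(t)\in\Omega\ \text{ for all }t,\qquad \ddot x(t)\in U\ \text{ a.e.}\\ (x(0),\dot x(0))=\gamma,\qquad x\in W^{2,2}([0,1];\mathbf R^d).\end{cases}$$

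Written in integral form in the variables $(x,\dot x,\ddot x)$, this is a CLP with constant coefficients.

A feasible $x$ is a *motion*. If $b$ is replaced by $b+\epsilon\mathbf 1$, we call it an *$\epsilon$-motion*. The terminal positions $x(1)$ of the $\epsilon$-motions form the set $R_\epsilon(\gamma)$, which is convex and, by weak compactness, compact. We write $R=R_0$, and $\mathrm{pr}$ for projection onto the first $n$ coordinates. Problem (E) has *margin* $\epsilon$ if some motion satisfies $Bx(t)\le b-\epsilon\mathbf 1$ for all $t$. This quantifies Assumption 2.2 of [7] for the position constraints.

Without position constraints, the reachable set would be the polytope $x(0)+\dot x(0)+\frac12U$. For a single integrator started in $\Omega$, it would be the polytope $\Omega\cap(x(0)+U)$. So our results need both the position constraints and the second derivative.

We begin with the necessary conditions.

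**Proposition 2.1** *Every shadow of (P) is convex and σ-compact, that is, a countable union of compact sets. Every closed convex subset of a separable Hilbert space is the feasible set of a problem (P).*

**Proof:** The feasible set of (P) meets each closed ball in a weakly compact convex set, which gives the first claim. A closed convex set in a separable space is defined by a sequence of inequalities $\langle a_k,x\rangle\le b_k$. Scale them so that $(a_k,b_k)\to0$, place the $k$th at $\eta=1/k$, and interpolate linearly, with value zero at $\eta=0$. ■

Call a set *enumerable* if it is the solution set of a recursively enumerable family of non-strict rational linear inequalities.

**Proposition 2.2** *If the system and $\gamma$ are rational, then $\mathrm{pr}\,R(\gamma)$ is enumerable.*

**Proof:** Let $L$ be an integer with $U\subseteq[-L,L]^d$. Let $C_N$ consist of the points $\mathrm{pr}\,x_N$ for which there is a sequence $(x_k,v_k)_{k=0}^N$ with

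$$(x_0,v_0)=\gamma,\quad x_k\in\Omega,\quad N(v_{k+1}-v_k)\in U,\quad \|x_{k+1}-x_k-v_k/N\|_\infty\le L/N^2 .$$

Fourier–Motzkin elimination computes inequalities for $C_N$. Sampling a motion shows that $\mathrm{pr}\,R(\gamma)\subseteq C_N$.

Conversely, let $\xi$ belong to every $C_N$. The curve from $\gamma$ with piecewise constant acceleration $N(v_{k+1}-v_k)$ is within $O(1/N)$ of $x_k$ on $[k/N,(k+1)/N]$. A weak limit point of these curves is a motion with $\mathrm{pr}\,x(1)=\xi$. ■

## 3 Construction

We first build a clock that divides $[0,1]$ into infinitely many phases. It allows constant constraints to act only at selected times. Each cycle of four phases will then execute one instruction read from the initial state.

Throughout, $0\le\epsilon\le1$. The constant $K\ge2$, which we enlarge finitely many times, and the constants in $O(\cdot)$ depend only on the system. Setting $\epsilon=0$ gives the exact argument.

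For $m\in\mathbf Z$, put $t_m=1-2^{-m}$. The *phase* $I_m=[t_m,t_{m+1}]$ has *type* $m$ mod 4. The clock has four coordinates, indexed mod 4, with

$$\ddot h_k=8u_k-6u_{k-1}+u_{k-2},\qquad u\ge0,\qquad \sum_k u_k=1, \tag{1}$$

$$h(0)=(1,\tfrac12,0,0),\qquad \dot h(0)=(-4,1,0,0). \tag{2}$$

The circulant matrix in (1) has eigenvalues $(2-\lambda)(4-\lambda)$ with $\lambda^4=1$. Hence $u$ is a rational linear function of $\ddot h$, and (1) confines $\ddot h$ to a simplex.

Let $u_k^*$ be the indicator of the phases of type $k$. On three consecutive phases, of lengths $4l,2l,l$, the accelerations $1,-6,8$ take position and velocity through

$$(0,0)\to(8l^2,4l)\to(4l^2,-8l)\to(0,0),$$

with positive position in between. The solution $h^*$ of (1)–(2) with $u=u^*$ is made of these arcs. Thus $0\le h^*\le1$, and for $t<1$ the coordinate $h_k^*$ vanishes exactly on the phases of type $k+1$.

**Lemma 3.1** *If (1)–(2) hold and $h\ge-\epsilon\mathbf 1$ on $[0,1]$, then for all $m\ge0$*

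$$\int_0^{t_{m+1}}\|u-u^*\|\,dt=O(K^m\sqrt\epsilon).$$

**Proof:** We construct a dual certificate. Let $(c_0,c_1,c_2,c_3)=(8,-6,1,0)$, so that $\ddot h_m=\sum_kc_{m-k}u_k$. For small $\mu,\alpha>0$ put

$$\eta_m=t_{m+1}+\alpha2^{-m}\in I_{m+1},\qquad \phi_k(t)=\sum_{m\in\mathbf Z}\mu^m(\eta_m-t)_+\,c_{m-k}.$$

Only terms with $m\ge-1$ contribute when $t\ge0$. Since $h_m^*(\eta_m)=0$, Taylor's formula for $h-h^*$ gives

$$\sum_{m\ge0}\int_{I_m}\sum_k(\phi_m-\phi_k)u_k\,dt=-\sum_{m\ge-1}\mu^mh_m(\eta_m)\le\epsilon\sum_{m\ge-1}\mu^m. \tag{3}$$

We also have

$$\phi_{k+1}\big(\tfrac{1+t}2\big)=\tfrac\mu2\,\phi_k(t), \tag{4}$$

$$\phi(\tfrac12)=\alpha(8,0,1,-6)+\tfrac\mu4(-6,8,0,1)+O(\mu^2+\alpha\mu).$$

The equation $\phi_0(\frac12)=\phi_1(\frac12)$ is affine in $\alpha$. Choose its solution $\alpha=7\mu/16+O(\mu^2)$. Then $\phi_0(0)=\phi_3(0)$ by (4), and

$$\begin{aligned}\phi(0)&=(4,\tfrac78,-\tfrac{19}4,4)+O(\mu),\\ \phi(2\alpha)&=(4,0,\tfrac12,-3)+O(\mu),\\ \phi(\tfrac12)&=\mu(2,2,\tfrac7{16},-\tfrac{19}8)+O(\mu^2).\end{aligned}$$

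Fix $\mu$ small. For $k\ne0$, the function $\phi_0-\phi_k$ is nonnegative at $0$ and $\frac12$, positive at $2\alpha$, and affine between consecutive ones of these points. By (4), there is $c>0$ such that

$$\phi_m-\phi_k\ge c\mu^m\operatorname{dist}(t,\partial I_m)\quad\text{on }I_m,\qquad k\not\equiv m.$$

Now (3) yields $\int_{I_m}\operatorname{dist}(t,\partial I_m)(1-u_m)\,dt=O(\mu^{-m}\epsilon)$. Splitting $I_m$ at distance $\sqrt\epsilon$ from its ends gives $\int_{I_m}(1-u_m)\,dt=O(\mu^{-m}\sqrt\epsilon)$. Sum over the phases. ■

Let $q$ denote the remaining coordinates. We use two kinds of rule, both with rational coefficients.

* A *phase rule* of type $k$ is an affine inequality $f(\ddot q)\ge0$, required a.e. on the phases of type $k$.
* An *instant rule* of type $k$ is a linear inequality $\ell(q)\ge0$, required at each $t_m\ge0$ with $m\equiv k$.

An equation counts as two rules. For a $C^1$ function $F$, let $T_mF$ be the affine function $t\mapsto F(t_m)+\dot F(t_m)(t-t_m)$.

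**Lemma 3.2** *Given finitely many rules and an integer $L$, there are rational polytopes $\Omega,U$ in the coordinates $(q,h)$ with the following properties when $h$ starts at (2).*

*(i) Suppose that $\|q\|_\infty,\|\ddot q\|_\infty\le L$, that $q$ obeys the rules, and that $\ell(\dot q(t_m))=0$ whenever an instant rule $\ell$ applies at $t_m$. Then $(q,h^*)$ is a motion.*

*(ii) For every $\epsilon$-motion and the rules of type $m$ mod 4, the violations $\int_{I_m}(-f(\ddot q))_+\,dt$ and $(-\ell(q(t_m)))_+$ are $O(K^m\epsilon^{1/4})$. For an instant equation, both coefficients of $T_m\ell(q)$ satisfy the same bound.*

**Proof:** Put $g_k=h_{k-1}+h_{k-2}$. Impose (1), $0\le h\le1$ and the two bounds in (i). For each rule of type $k$, impose

$$f(\ddot q)+M(1-u_k)\ge0\qquad\text{or}\qquad \ell(q)+Mg_k\ge0 .$$

Every constraint involves only accelerations or only positions.

The zeros of $g_k^*$ in $[0,1)$ form the set $\mathcal Z_k=\{t_m:m\ge0,\ m\equiv k\}$. Near such a point, $g_k^*$ equals $4(t-t_m)^2$ on the left and $\frac12(t-t_m)^2$ on the right. Dividing $1-t$ by 16 divides $g_k^*$ by 256. Hence $g_k^*\ge c\operatorname{dist}(t,\mathcal Z_k)^2$ for some $c>0$. In (i), Taylor's formula gives $\ell(q)\ge-\frac12L\|\ell\|_1\operatorname{dist}(t,\mathcal Z_k)^2$, and $f(\ddot q)$ is bounded. So (i) holds for a large integer $M$.

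In (ii), the bounds on the violations follow from Lemma 3.1. For an instant equation, that lemma gives

$$|\ell(q(t_m+\tau))|=O(\tau^2+K^m\sqrt\epsilon),\qquad 0\le\tau\le2^{-m-1}.$$

Since $\ddot q$ is bounded, $|\ell(\dot q(t_m))|=O(\tau+K^m\sqrt\epsilon/\tau)$. Take $\tau=2^{-m-1}\epsilon^{1/4}$, or let $\tau\to0$ if $\epsilon=0$. ■

We now describe the computation. Five *instructions* act linearly on $v=(\zeta_0,\dots,\zeta_n,s,o)$:

* *rotate*: $(\zeta_0,\dots,\zeta_n)\leftarrow(\zeta_1,\dots,\zeta_n,-\zeta_0)$;
* *add*: $s\leftarrow s+\zeta_0$;
* *double*: $s\leftarrow2s$;
* *emit*: $(s,o)\leftarrow(0,s)$;
* *idle*: no change to $\zeta$ or $s$.

Every instruction other than *emit* sets $o=0$. Starting from $v_0(\xi)=(1,\xi,0,0)$, a sequence of instructions produces affine maps $v_j(\xi)$ with $\|v_j\|_\infty\le2^j$ on $[-1,1]^n$. We call the last coordinate $o_j(\xi)$ the $j$th *output*.

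For fixed $n$, any function $\beta-\langle a,\xi\rangle$ with integer coefficients of at most $k$ binary digits can be output in $O(k)$ instructions. For each digit position, starting with the highest, double and then make a full turn of $2n+2$ rotations. Each of $\pm1,\pm\xi_1,\dots,\pm\xi_n$ passes through the first cell and is added if its digit requires it. Finally emit. This also restores $\zeta$ and $s$.

A *controller* consists of rational linear forms $\theta_i,\kappa_i$ on $\mathbf R^p$, for $i=1,\dots,r$, together with a rational $p\times p$ matrix $A_\omega$ and an instruction $D_\omega$ for each $\omega\in\{0,1\}^r$. A *run* is a sequence $(y_j,\omega_j)_{j\ge0}$ such that $y_{j+1}=A_{\omega_j}y_j$, $\|y_j\|_\infty\le1$, and

$$\kappa_i(y_j)=\theta_i(y_j)^2,\qquad \theta_i(y_j)\in\begin{cases}[0,\frac25]&\text{if }\omega_{j,i}=0,\\[2pt] [\frac45,\frac78]&\text{if }\omega_{j,i}=1.\end{cases} \tag{5}$$

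The run issues the instructions $D_{\omega_0},D_{\omega_1},\dots$.

**Proposition 3.1** *For every controller there are a rational system of dimension $3n+4p+r+11$ and a rational affine map $y_0\mapsto\gamma$ such that the following hold for every run.*

*(i) If $\xi^\circ\in[-1,1]^n$ and $o_j(\xi^\circ)\ge0$ for all $j$, then $(\xi^\circ,0)\in R(\gamma)$.*

*(ii) For every $\epsilon$-motion $x$ there is an affine function $\Xi:[0,1]\to\mathbf R^n$, with coefficients $O(1)$, such that for all $j\ge1$*

$$o_j(\Xi(t_{4j}))\ge-K^j\epsilon^{1/4},\qquad \|\mathrm{pr}\,x(1)-\Xi(1)\|=O(K^j\epsilon^{1/4}+16^{-j}). \tag{6}$$

*If $\epsilon=0$, then $x(1)=(\Xi(1),0)$.*

**Proof:** *The system.* Take $q=(\xi,\rho,\pi,z,w)$, where $\xi\in\mathbf R^n$, $\rho\in\mathbf R$ and $\pi\in\mathbf R^r$. The registers $z=(z^1,z^2,z^3)$ and $w$ lie in $\mathbf R^p\times\mathbf R^p\times\mathbf R^{n+3}$. The coordinate $\rho$ will let $\xi$ accelerate during the first phase only, and $\pi$ will turn the bits $\omega_j$ into accelerations.

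Let $J$ insert a vector of $\mathbf R^n$ into the cells $\zeta_1,\dots,\zeta_n$ of $z^3$. Put

$$S_\omega=\operatorname{diag}\Big(\frac{A_\omega}{256},\frac{A_\omega}{16},\frac{D_\omega}{512}\Big),\qquad (\Pi z)_i=\tfrac12\kappa_i(z^1)-\theta_i(z^1)+\theta_i(z^2).$$

In all phases we require $\|\ddot\xi\|_\infty\le16\ddot\rho$. The other rules are as follows, where $o(z^3)$ is the last coordinate of $z^3$.

| Type | Phase rules | Instant rules |
|---|---|---|
| 0 | $\ddot z=J\ddot\xi,\quad 0\le\ddot\pi\le1$ | $z=w,\quad \pi=\Pi z,\quad o(z^3)\ge0$ |
| 1 | (7), $\quad 0\le\ddot\pi\le1$ | $w=0,\quad \rho=0$ |
| 2 | $\ddot w=0,\quad 0\le\ddot\pi\le1$ | $z=0$ |
| 3 | $\ddot w=0$ | $\pi=0$ |

Rule (7) is

$$\|\ddot w+S_\omega\ddot z\|_\infty\le L'\sum_i(1-2\omega_i)(\ddot\pi_i-\omega_i)\qquad\text{for every }\omega\in\{0,1\}^r. \tag{7}$$

We apply Lemma 3.2, with $L$ and $L'$ chosen below. The initial state is given by (2) and

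$$T_0\xi=0,\quad T_0\rho=\tfrac18-\tfrac t2,\quad T_0z=T_0w=\big(y_0,(1-t)y_0,v_0(0)\big),\quad T_0\pi=\Pi T_0z .$$

Put $\sigma_j=1-t_{4j}=16^{-j}$ and $\Xi=T_1\xi$. The intended content of a register in cycle $j$ is the affine function

$$Z_j(t)=\big(\sigma_j^2y_j,\ \ \sigma_j(1-t)y_j,\ \ 2^{-j}\sigma_j^2v_j(\Xi(t))\big).$$

It satisfies $Z_{j+1}=S_{\omega_j}Z_j$. In cycle $j$ we also put

$$t_i^*=t_{4j}+\theta_i(y_j)\sigma_j,\qquad \pi_i^*(t)=\tfrac12(t_i^*-t)_+^2 .$$

The first three phases of the cycle end at $t_{4j}$ plus $\frac12\sigma_j$, $\frac34\sigma_j$ and $\frac78\sigma_j$. Hence (5) gives

$$T_{4j}\pi^*=\Pi Z_j,\qquad T_{4j+3}\pi^*=0, \tag{8}$$

$$\ddot\pi^*=\omega_j\quad\text{and}\quad |t-t_i^*|\ge\sigma_j/20\qquad\text{on }I_{4j+1}. \tag{9}$$

*Proof of (i).* Take $\rho=\frac12(\frac12-t)_+^2$. Let $\ddot\xi$ equal $16\xi^\circ$ on $[0,\frac14]$, $-16\xi^\circ$ on $[\frac14,\frac12]$, and zero afterwards. Then $\Xi\equiv\xi^\circ$. On each phase let $\chi=3\tau^2-2\tau^3$, where $\tau$ increases affinely from 0 to 1. Define the other coordinates in cycle $j$ by the following table.

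| Type | $z$ | $w$ | $\pi$ |
|---|---|---|---|
| 0 | $Z_j+J(\xi-\xi^\circ)$ | $(1-\chi)T_{4j}z$ | $\pi^*$ |
| 1 | $(1-\chi)Z_j$ | $\chi Z_{j+1}$ | $\pi^*$ |
| 2 | $0$ | $Z_{j+1}$ | $\pi^*$ |
| 3 | $\chi Z_{j+1}$ | $Z_{j+1}$ | $\chi\Pi Z_{j+1}$ |

The pieces join in a $C^1$ manner, by (8) in the case of $\pi$. In cycle $j$, the functions $Z_j$ and $Z_{j+1}$ have size $O(\sigma_j^2)$ and slope $O(\sigma_j)$, with constants independent of the run and of $\xi^\circ$. Therefore $q$ and $\ddot q$ are bounded by an integer $L$ that depends only on the controller. Also $q\to(\xi^\circ,0)$ and $\dot q\to0$ as $t\to1$.

Put $L'=L(1+\max_\omega\|S_\omega\|_\infty)$. For $\omega=\omega_j$, both sides of (7) vanish, because $w+S_{\omega_j}z=Z_{j+1}$ is affine. For every other $\omega$, the right side is at least $L'$. The remaining phase rules are immediate. The instant equations hold for positions and velocities. At $t_{4j}$, the coordinate $o(z^3)$ is nonnegative and has zero derivative. Lemma 3.2(i) now applies.

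*Proof of (ii).* We use Lemma 3.2(ii) throughout. Integrating $\|\ddot\xi\|_\infty\le16\ddot\rho$ and using the instant equation for $\rho$ gives

$$\int_{t_1}^{t_{4j+1}}\|\ddot\xi\|\,dt=O(K^j\epsilon^{1/4}). \tag{10}$$

Since $\ddot\xi$ is bounded, this proves the second estimate in (6).

Let $\|\cdot\|_{(j)}$ be the supremum norm on $[t_{4j},1]$, and put $e_j=\|T_{4j+1}z-Z_j\|_{(j)}$. The rule $\ddot z=J\ddot\xi$ gives $e_0=O(\epsilon^{1/4})$. For $F\in W^{2,2}$ we have

$$(T_{m'}F-T_mF)(t)=\int_{t_m}^{t_{m'}}(t-\tau)\ddot F(\tau)\,d\tau . \tag{11}$$

When $m'\ge m\ge4j$, the $\|\cdot\|_{(j)}$ norm of (11) is at most $\sigma_j\int_{t_m}^{t_{m'}}\|\ddot F\|$.

Fix $j$ and put $\Delta=e_j+K^j\epsilon^{1/4}$. Write $\approx$ for equality up to $O(\Delta)$ in $\|\cdot\|_{(j)}$, with a constant independent of $j$. Since $\Pi J=0$, the rules of types 0 and 3 and (8) give

$$T_{4j}\pi\approx\Pi T_{4j}z\approx\Pi T_{4j+1}z\approx T_{4j}\pi^*,\qquad T_{4j+3}\pi\approx T_{4j+3}\pi^*.$$

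Evaluate (11) for $F=\pi_i^*-\pi_i$ at $t=t_i^*$. This yields

$$\int_{t_{4j}}^{t_{4j+3}}(t_i^*-\tau)\big(\ddot\pi_i^*-\ddot\pi_i\big)\,d\tau=O(\Delta).$$

The integrand is nonnegative wherever $0\le\ddot\pi_i\le1$, because $\ddot\pi_i^*$ equals 1 before $t_i^*$ and 0 afterwards. Its negative part therefore has integral $O(\Delta)$, and so does its absolute value. By (9),

$$\sigma_j\int_{I_{4j+1}}\|\ddot\pi-\omega_j\|\,dt=O(\Delta).$$

Rule (7) for $\omega=\omega_j$, together with (11), now gives

$$T_{4j+2}(w+S_{\omega_j}z)\approx T_{4j+1}(w+S_{\omega_j}z).$$

Since $T_{4j+1}w\approx0$ and $T_{4j+2}z\approx0$, it follows that $T_{4j+2}w\approx Z_{j+1}$. The rules of the next three phases and (10) give

$$T_{4j+5}z\approx T_{4j+4}z\approx T_{4j+4}w\approx T_{4j+2}w\approx Z_{j+1}.$$

Thus $e_{j+1}=O(e_j+K^j\epsilon^{1/4})$. Solving this recurrence and enlarging $K$, we obtain $e_j=O(K^j\epsilon^{1/4})$.

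For $j\ge1$, (10) and the rule $\ddot z=J\ddot\xi$ give the same bound for $z(t_{4j})-Z_j(t_{4j})$. Multiplying the rule $o(z^3)\ge0$ by $512^j$ proves the first estimate in (6).

If $\epsilon=0$, then $h=h^*$, and each of $\rho,\pi,z,w$ vanishes at a sequence of times tending to 1. With (6), this gives $x(1)=(\Xi(1),0)$. ■

## 4 Representation results

We first choose the inequalities to be checked. The following is Dudley's construction [3], with rounding. Norms and distances are Euclidean.

**Lemma 4.1** *Let $C\subseteq[-1,1]^n$ be nonempty, compact and convex, and let $k\ge1$. There is a family $\mathcal F_k$ of $O(2^{k(n-1)/2})$ inequalities $\langle a,\xi\rangle\le\beta$, valid on $C$ and with integer coefficients of size $O(2^k)$, such that for $\|\xi\|\le\Lambda$*

$$\operatorname{dist}(\xi,C)\le2^{1-k}\max_{\mathcal F_k}\big(\langle a,\xi\rangle-\beta\big)_++O(2^{-k}).$$

*The constants depend only on $n$ and $\Lambda$.*

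**Proof:** Let a bar denote the nearest point in $C$. For $\psi$ on the sphere of radius $\sqrt n+1$ about the origin, put $\nu(\psi)=(\psi-\bar\psi)/\|\psi-\bar\psi\|$. The maps $\psi\mapsto\bar\psi$ and $\psi\mapsto\psi-\bar\psi$ are 1-Lipschitz. So is $\nu$, since $\|\psi-\bar\psi\|\ge1$. Choose a $2^{-k/2}$-net of the sphere with $O(2^{k(n-1)/2})$ points.

Let $\xi\notin C$. The ray from $\bar\xi$ through $\xi$ meets the sphere at a point $\psi'$ whose nearest point in $C$ is $\bar\xi$. Take a net point $\psi$ within $2^{-k/2}$ of $\psi'$. Then $\langle\nu(\psi),\nu(\psi')\rangle\ge\frac12$ and $\langle\nu(\psi'),\bar\xi-\bar\psi\rangle\ge0$. Therefore

$$\langle\nu(\psi),\xi-\bar\psi\rangle\ge\tfrac12\operatorname{dist}(\xi,C)+\langle\nu(\psi)-\nu(\psi'),\bar\xi-\bar\psi\rangle\ge\tfrac12\operatorname{dist}(\xi,C)-2^{-k}.$$

For each net point take $a=\lfloor2^k\nu(\psi)\rfloor$, componentwise, and $\beta=\lceil\max_C\langle a,\cdot\rangle\rceil$. Then $2^{-k}(\langle a,\xi\rangle-\beta)=\langle\nu(\psi),\xi-\bar\psi\rangle+O(2^{-k})$. ■

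We can now prove the main result. Let $d_H$ denote Hausdorff distance.

**Theorem 4.1** *For each $n\ge1$ there is one rational system in $\mathbf R^{3n+33}$ with the following property. For every nonempty compact convex $C\subseteq[-1,1]^n$ there is a real initial state $\gamma$, in a bounded set independent of $C$, such that*

$$R(\gamma)=C\times\{0\}.$$

*If $n\ge2$, then for $0<\epsilon\le\epsilon_n$ we also have*

$$d_H\big(\mathrm{pr}\,R_\epsilon(\gamma),C\big)\le c_n\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^{2/(n-1)}, \tag{12}$$

*where $c_n,\epsilon_n>0$ depend only on $n$.*

**Proof:** Label the four instructions other than *idle* by $\omega\in\{0,1\}^2$. Given any infinite sequence $(\omega_j)$, put

$$\alpha_{j,i}=\frac45\sum_{l\ge0}16^{-l}\omega_{j+l,i},\qquad y_j=(1,\alpha_{j,1},\alpha_{j,1}^2,\alpha_{j,2},\alpha_{j,2}^2).$$

If $\omega_{j,i}=0$, then $\alpha_{j,i}\in[0,\frac4{75}]$. Otherwise $\alpha_{j,i}\in[\frac45,\frac{64}{75}]$. So (5) holds when $\theta_i$ and $\kappa_i$ are the corresponding coordinates. Since $\alpha_{j+1,i}=16\alpha_{j,i}-\frac{64}5\omega_{j,i}$, the vector $y_{j+1}$ is obtained from $y_j$ by a rational matrix that depends only on $\omega_j$. Thus one controller, with $p=5$ and $r=2$, can issue every sequence. Proposition 3.1 gives a system of dimension $3n+33$.

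Given $C$, choose the sequence that outputs $\beta-\langle a,\xi\rangle$ for the inequalities of $\mathcal F_1,\mathcal F_2,\dots$ in turn. Proposition 3.1(i) gives $C\times\{0\}\subseteq R(\gamma)$.

The outputs for $\mathcal F_k$ occur at indices between $k$ and some $j_k$. For these indices, $\|\Xi(1)-\Xi(t_{4j})\|=O(16^{-k})$. By (6) and Lemma 4.1, every $\epsilon$-motion satisfies

$$\operatorname{dist}(\mathrm{pr}\,x(1),C)=O\big(2^{-k}+K^{j_k}\epsilon^{1/4}\big).$$

For $\epsilon=0$, let $k\to\infty$. The remaining coordinates of $x(1)$ vanish, so $R(\gamma)=C\times\{0\}$.

For $n\ge2$, we may take $j_k=\lceil ck2^{k(n-1)/2}\rceil$ with $c$ depending only on $n$. Choose the largest $k$ with $K^{j_k}\le\epsilon^{-1/8}$. Then $k=O(\log\log(1/\epsilon))$. By maximality, $2^{k(n-1)/2}$ is at least a constant multiple of $\log(1/\epsilon)/\log\log(1/\epsilon)$. This proves (12). ■

Scaling $\Omega$, $U$ and $\gamma$ gives compact convex sets of any size. To treat sets that are unbounded or not closed, take the system of Theorem 4.1 for $n+1$ and introduce a scalar variable $\lambda$:

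$$(E_\gamma)\quad\begin{cases}x(t)\in\lambda\Omega,\quad \ddot x(t)\in\lambda U,\quad\lambda\ge0\\ (x(0),\dot x(0))=\lambda\gamma,\quad x_{n+1}(1)=1.\end{cases}$$

These constraints are linear in $(x,\lambda)\in W^{2,2}\times\mathbf R$ and have constant coefficients.

**Theorem 4.2** *For $C\subseteq\mathbf R^n$, the following are equivalent.*

*(a) $C$ is a shadow of a problem (P) on some Hilbert space.*

*(b) $C$ is convex and σ-compact.*

*(c) For some real $\gamma$, $C=\{\mathrm{pr}\,x(1):(x,\lambda)\text{ satisfies }(E_\gamma)\}$.*

**Proof:** Proposition 2.1 gives (c) ⇒ (a) ⇒ (b).

Assume (b), and write $C=\bigcup_{k\ge1}C_k$ with each $C_k$ compact. Choose $\delta_k>0$ so that $\delta_k(C_k\times\{1\})\subseteq[-1/k,1/k]^{n+1}$. The union of these sets and the origin is compact, and hence so is its convex hull $G$. Since $C$ is convex, $(\xi,1)$ belongs to $\lambda G$ for some $\lambda>0$ exactly when $\xi\in C$.

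Choose $\gamma$ with $R(\gamma)=G\times\{0\}$. In $(E_\gamma)$, the value $\lambda=0$ is impossible, since it forces $x=0$. For $\lambda>0$, the constraints say that $x/\lambda$ is a motion from $\gamma$ and that $x_{n+1}(1)=1$. This is (c). ■

For rational data, the condition in Proposition 2.2 is the only further restriction on the reachable sets.

**Theorem 4.3** *A compact set $C\subseteq\mathbf R^n$ equals $\mathrm{pr}\,R(\gamma)$ for some rational system and rational $\gamma$ if and only if it is enumerable. For each $n$, one rational system gives $R(\gamma)=C\times\{0\}$, with $\gamma$ rational, for all enumerable $C\subseteq[-1,1]^n$.*

**Proof:** Necessity is Proposition 2.2. For sufficiency we may assume, after scaling, that $C\subseteq[-1,1]^n$. Clear denominators in the enumerated inequalities. There is a computable sequence of instructions that outputs each of their slacks infinitely often and has no other nonzero outputs.

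We use the fact that counter machines simulate Turing machines [10]. Such a machine has finitely many states and finitely many nonnegative integer counters. Each transition depends on the state and on which counters are zero, and changes each counter by at most one. By universality, one fixed machine issues any computable sequence of instructions, interspersed with *idle*, when an index for the sequence is placed in its first counter.

Let $y$ consist of the constant 1, the indicator $\iota$ of each state, and the numbers $2^{-\nu}$ and $4^{-\nu}$ for each counter with value $\nu$. Use one pair of forms for each state and one for each counter:

$$(\theta,\kappa)=\big(\tfrac45\iota,\ \tfrac{16}{25}\iota\big),\qquad(\theta,\kappa)=\big(\tfrac45\,2^{-\nu},\ \tfrac{16}{25}\,4^{-\nu}\big).$$

Then (5) holds, and $\omega$ records the state and the zero counters. So $\omega$ determines the transition. That transition is linear in $y$: it scales the counter coordinates and copies the constant coordinate into the indicator of the new state. For vectors $\omega$ that describe no configuration, choose $A_\omega$ and $D_\omega$ arbitrarily.

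This is a controller, and $y_0$ is rational. Proposition 3.1(i) gives $C\times\{0\}\subseteq R(\gamma)$. For any motion, (6) shows that each defining inequality of $C$ holds at $\Xi(t_{4j})$ for infinitely many $j$. It therefore holds at $\Xi(1)$, which gives the reverse inclusion. ■

The exact representations have no positive margin, since the clock touches the boundary of $\Omega$. The relaxed problems in (12) have margin $\epsilon$, and we now show that the exponent there is optimal. Say that (E) has *size at most $N$* if $N$ bounds $d$, the number of rows of $B$, the number of vertices of $U$, and the absolute values of all entries of $B$, $b$, $\gamma$ and these vertices. The problems in (12) have size bounded in terms of $n$.

**Theorem 4.4** *Fix $n\ge2$ and $N$. There is $c>0$ such that, for every sufficiently small $\epsilon>0$, some nonempty compact convex $C\subseteq[-1,1]^n$ satisfies*

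$$d_H\big(\mathrm{pr}\,R(\gamma),C\big)\ge c\,\big(\log(1/\epsilon)\big)^{-2/(n-1)}$$

*for all problems (E) of size at most $N$ and margin $\epsilon$.*

**Proof:** Constants here depend only on $n$ and $N$. Consider two such problems with the same dimension and the same numbers of rows and vertices, whose data differ by at most $\epsilon^2$. Write the acceleration of a motion of the first as a measurable convex combination of the vertices. In the second problem, the same weights give a curve at distance $O(\epsilon^2)$, which violates the position constraints by $O(\epsilon^2)$. Mixing in a motion of margin $\epsilon$, with weight $O(\epsilon)$, restores feasibility.

By symmetry, the two reachable sets are $O(\epsilon)$ apart. Hence all the sets $\mathrm{pr}\,R(\gamma)$ in question are covered by $\epsilon^{-O(1)}$ Hausdorff balls of radius $O(\epsilon)$.

For small $\delta$, the unit sphere contains a $\sqrt{2\delta}$-separated set with $k\ge c_1\delta^{-(n-1)/2}$ points. Distinct points of this set have inner product at most $1-\delta$. The convex hulls of its $2^k-1$ nonempty subsets are therefore pairwise at least $\delta$ apart.

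Take $\delta=c_2(\log(1/\epsilon))^{-2/(n-1)}$, with $c_2$ so small that the hulls outnumber the balls. If every hull were within $\delta/3$ of some $\mathrm{pr}\,R(\gamma)$, two hulls would be within $2\delta/3+O(\epsilon)<\delta$ of each other. This is a contradiction. ■

## 5 Example

Let $f:[-1,1]^{n-1}\to[-1,1]$ be convex and lower semicontinuous. Apply Theorem 4.1 to $C=\{(\alpha,\beta):f(\alpha)\le\beta\le1\}$. For the resulting initial state,

$$f(\alpha)=\min\{x_n(1):x\text{ is a motion},\ x_i(1)=\alpha_i\text{ for }i<n\}.$$

In particular, one fixed double integrator in $\mathbf R^{39}$ has every such function of one variable among its value functions. One of them is $f(\alpha)=\sum_{k\ge1}2^{-k-1}|\alpha-r_k|$, where $(r_k)$ lists the rationals in $(-1,1)$. This function has a corner at every $r_k$.

Strict feasibility does not simplify the possible optimal sets. For any $C$ as in Theorem 4.1, regard $\epsilon\in[0,1]$ as a variable and minimize it over all $\epsilon$-motions from $\gamma$. This is a linear problem with constant coefficients. Its minimum is attained, its position constraints are strictly feasible, and its feasible set is bounded. These are the counterparts of Assumptions 2.1–2.3 of [7]. The minimum is zero, and the terminal positions of the optimal solutions form exactly the prescribed set $C\times\{0\}$.
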